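\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dhid}{d_\mathrm{h}}
\newcommand{\din}{d_\mathrm{in}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uD}{\mathbf{u}_D}
\newcommand{\NW}{\widehat{\mathcal{K}}_h}
\newcommand{\smin}{\sigma_{\min}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Second-Moment Proof of Universal Approximation \\ by Prompting Random Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
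\maketitle

\begin{abstract}
What does it take to prove that an untrained transformer can be prompted to approximate any H\"older function? Hsu and Lai established this for one softmax attention layer with Gaussian weights, using two auxiliary estimators, imported bounds for kernel regression on manifolds, and concentration of singular values. We give a short, self-contained proof that needs only second moments and Markov's inequality. We keep their prompt, with a different logit shift. A classical identity for ratios controls the whole regression error at once, and a single matrix factorization controls the weights. Both conclusions of the theorem improve. With prompt length $n$, H\"older exponent $\alpha$, intrinsic dimension $d_X$ and hidden dimension $\dhid$, the mean squared error is $O(n^{-2\alpha/(2\alpha+d_X)})$ at every query, with no logarithmic factor. The tokens have norm $O(n^{2/(2\alpha+d_X)}/\dhid+1)$, where the last term was previously $\sqrt{\dhid}$.
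\end{abstract}

\section{Introduction}

A transformer \citep{Vaswani17} can be adapted to a new task while its weights stay fixed. In \emph{soft prompting} \citep{Lester21}, the adaptation consists of a few vectors placed in front of the embedded input. For suitably designed weights, prompts are known to be rich enough for \emph{universal approximation} \citep{Wang23,Petrov24,Nakada25}.

\citet{HsuLai26} showed that the weights need not be designed at all. Their main result (Theorem~6 there) treats an affine embedding, one softmax attention head and an affine decoder, all with independent Gaussian weights. For almost every draw of the weights, $n$ noisy samples of an $\alpha$-H\"older function $f$ on a compact $d_X$-dimensional manifold can be turned into $n$ prompt tokens with which the network predicts $f$ with mean squared error
\begin{equation}\label{eq:oldrate}
    O\Big(n^{-\frac{2\alpha}{2\alpha+d_X}}(\log n)^{1+\frac{3d_X}{2}}\Big).
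\end{equation}
With probability at least $1-\delta$ over the weights, and uniformly over the samples, the tokens have norm
\begin{equation}\label{eq:oldnorm}
    O\Big(n^{\frac{2}{2\alpha+d_X}}/\dhid+\sqrt{\dhid}\Big).
\end{equation}

Their prompt makes attention imitate the Nadaraya-Watson (NW) estimator \citep{Nadaraya64,Watson64}. The construction is simple, and most of the work lies in its analysis. The error is split into four parts by way of a noiseless estimator and an integral estimator. The noise part is handled by an inverse moment of a binomial variable. Two other parts rest on a concentration lemma and a bias lemma whose proofs are in \citet{Shen26}. The token bound uses tail estimates for the extreme singular values of Gaussian matrices. We know of no other proof of the theorem.

This paper keeps the construction and replaces the analysis. None of the lemmas just listed is used, and beyond textbook facts everything we need is proved below. Our contributions are these:
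\begin{enumerate}
    \item We bound the noise, sampling error and bias of the NW estimator together, through the one-line identity \eqref{eq:identity} (Lemma~\ref{lem:risk}). This takes no auxiliary estimator, tail bound or exceptional event, and it removes the logarithm from \eqref{eq:oldrate}.
    \item We control the random weights by two second-moment computations (Lemma~\ref{lem:weights}). One of them shows that the logit of the query with itself is $O(\dhid)$, which replaces $\sqrt{\dhid}$ by $1$ in \eqref{eq:oldnorm}.
    \item We deduce the full theorem, with both improvements, for all $n\geq1$ and every hidden dimension that exceeds the input dimension by at least two (Theorem~\ref{thm:main}). The prompt depends on $f$ only through the samples and the exponent $\alpha$.
\end{enumerate}

\subsection{Other Related Works}

\paragraph{Attention and kernel regression}
\citet{Tsai19} interpret attention as kernel smoothing, and \citet{Petrov24} use prefix tokens as kernel centers on a sphere. \citet{Shen26} build transformer weights that compute the NW estimator on a manifold. Minimax rates for in-context regression through local polynomials are obtained by \citet{Ching26} and \citet{SeoKim26}. In these approximation results the weights are constructed or trained. From \citet{HsuLai26} we take the linear system that matches logits to Gaussian exponents, its minimum-norm solution, the idea of shifting logits to suppress the query token, and the idea of exposing the Gaussian factors one at a time.

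\paragraph{Moments of ratios}
The device behind Lemma~\ref{lem:risk} is to replace a random denominator by its mean and to use the boundedness of the ratio to control the remainder. It is classical in nonparametric regression; see \citet{Collomb77} and the much more general treatment of \citet{Doukhan09}. Centering the labels at $f(\x)$ is also standard, and appears for instance in the study of kernel smoothing on manifolds by \citet{Bae26}. We claim no novelty for these devices or for the resulting rate of the NW estimator. Our point is that they do all the statistical work that the prompting theorem requires.

\subsection{Summary of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description} \\ \hline
$X$, $d_X$, $\mu$ & Domain, its dimension, and its uniform probability measure \\
$\din$, $\dhid$, $k$ & Input dimension, hidden dimension, and $k=\din+2$ \\
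$\alpha$, $L$ & H\"older exponent and constant \\
$R$, $S$ & Bounds on the inputs and on the labels \\
$n$, $h$, $\beta$ & Prompt length, bandwidth, and logit shift \\
$M$, $T$ & Matrices formed from the weights in \eqref{eq:MT} \\
\hline
\end{tabular}
\end{center}

Vectors are columns. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^2}=(\E\xi^2)^{1/2}$ for a random variable $\xi$. The order on symmetric matrices is $\succeq$, and $\smin(T)^2$ is the least eigenvalue of $TT^\top$. The symbol $C_X$ denotes a constant that depends only on $X$ and may change between occurrences.

\section{Preliminaries}

\subsection{Architecture}

We use the affine model of \citet[Section~4.2]{HsuLai26}. Its weights are
\[
    U_E\in\R^{\din\times\dhid},\qquad \mathbf{b}_E,\uD\in\R^{\dhid},\qquad W_Q,W_K,W_V\in\R^{\dhid\times\dhid},\qquad b_D\in\R .
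\]
A query $\x$ is embedded as the token $\p_0=U_E^\top\x+\mathbf{b}_E$. Given a soft prompt $P=[\p_1,\ldots,\p_n]\in\R^{\dhid\times n}$, let $H=H_{P,\x}$ have rows $\p_1^\top,\ldots,\p_n^\top,\p_0^\top$. Attention maps $H$ to $\operatorname{softmax}(HWH^\top)HW_V$, where $W=W_QW_K^\top/\sqrt{\dhid}$ and the softmax is taken in each row. The decoder multiplies the last row by $\uD$ and adds $b_D$. The prediction is therefore
\begin{equation}\label{eq:output}
    \widetilde{G}(H_{P,\x})=\frac{\sum_{i=0}^n e^{\ell_i}v_i}{\sum_{i=0}^n e^{\ell_i}},
    \qquad \ell_i=\p_0^\top W\p_i,\qquad v_i=\p_i^\top W_V\uD+b_D .
\end{equation}

Put $k=\din+2$ and
\begin{equation}\label{eq:MT}
    \bar\x=\begin{bmatrix}\x\\1\end{bmatrix},\qquad
    M=\begin{bmatrix}U_E\\ \mathbf{b}_E^\top\end{bmatrix}\in\R^{(k-1)\times\dhid},\qquad
    T=\begin{bmatrix}MW\\ \uD^\top W_V^\top\end{bmatrix}\in\R^{k\times\dhid}.
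\end{equation}
Then $\p_0=M^\top\bar\x$, and every token, the query included, acts only through its image under $T$:
\begin{equation}\label{eq:read}
    T\p_i=\begin{bmatrix}\mathbf{a}\\ t\end{bmatrix}\in\R^{k-1}\times\R
    \qquad\Longrightarrow\qquad \ell_i=\bar\x^\top\mathbf{a},\quad v_i=t+b_D .
\end{equation}

\subsection{Problem Setup}

We observe samples $(\x_i,y_i)_{i=1}^n$ of a function $f:X\to\R$. From them we must build one prompt $P$, before seeing the query, so that $\widetilde G(H_{P,\x})$ is close to $f(\x)$. The hypotheses are those of \citet{HsuLai26}, except that we make no use of the reach of $X$.

\begin{assumption}[Domain]\label{ass:domain}
$X$ is a compact Riemannian manifold of dimension $d_X\geq1$, isometrically embedded in $\R^{\din}$ and contained in the closed ball of radius $R$ about the origin.
\end{assumption}

\begin{assumption}[Function class]\label{ass:function}
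For some $0<\alpha\leq1$ we have $|f(\x)-f(\z)|\leq L\rho(\x,\z)^\alpha$ on $X$, where $\rho$ is the geodesic distance. This includes functions that are H\"older for the Euclidean distance.
\end{assumption}

\begin{assumption}[Samples]\label{ass:samples}
The points $\x_i$ are iid with law $\mu$, the normalized volume on $X$, and $y_i=f(\x_i)+\varepsilon_i$. The $\varepsilon_i$ are independent of each other and of the points, have mean zero, and satisfy $|\varepsilon_i|\leq S_{\mathrm{noise}}$. We set $S=\max_X|f|+S_{\mathrm{noise}}$.
\end{assumption}

\subsection{Outline of Proof Strategy}

The only intermediate object in the proof is the NW estimator
\begin{equation}\label{eq:NW}
    \NW(\x)=\frac{\sum_{i=1}^nK_iy_i}{\sum_{i=1}^nK_i},\qquad K_i=\exp\Big(-\frac{\|\x-\x_i\|^2}{2h^2}\Big).
\end{equation}
When $T$ has rank $k$, \eqref{eq:read} lets us give each prompt token any affine logit and any value. This brings the network within $O(1/n)$ of $\NW$ (Section~\ref{sec:prompt}). The error $\NW(\x)-f(\x)$ is a bounded ratio of two sums of independent variables, so their means and variances control it (Section~\ref{sec:ua}). The size of the tokens is governed by $\smin(T)$ and $\|TM^\top\|$, which we estimate for Gaussian weights in Section~\ref{sec:random}.

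\section{Deterministic Weights}

\subsection{Emulating the NW Kernel Estimator}\label{sec:prompt}

Suppose that $T$ has rank $k$. Then $T^\dagger=T^\top(TT^\top)^{-1}$ is a right inverse of $T$ with norm $1/\smin(T)$. Define the prompt $P^*=[\p_1^*,\ldots,\p_n^*]$ by
\begin{equation}\label{eq:prompt}
    \p_i^*=T^\dagger\begin{bmatrix}\x_i/h^2\\ \beta-\|\x_i\|^2/(2h^2)\\ y_i-b_D\end{bmatrix},
    \qquad \beta=\frac{2R^2}{h^2}+\Gamma,\qquad \Gamma=2(1+R^2)\|TM^\top\|+|b_D| .
\end{equation}
Apart from the value of $\beta$, this is the prompt of \citet{HsuLai26}.

\begin{lemma}[Emulation by prompting]\label{lem:prompt}
Let $T$ have rank $k$ and let $h>0$. If $\|\x\|\leq R$, $\|\x_i\|\leq R$ and $|y_i|\leq S$ for all $i$, then
\[
    \big|\widetilde G(H_{P^*,\x})-\NW(\x)\big|\leq\frac{1+S}{n}
    \qquad\text{and}\qquad
    \|\p_i^*\|\leq\frac{(R+2R^2)h^{-2}+S+2\Gamma}{\smin(T)} .
\]
\end{lemma}

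\begin{proof}
The query token has $T\p_0=TM^\top\bar\x$ with $\|\bar\x\|^2\leq1+R^2$, so \eqref{eq:read} gives $|\ell_0|+|v_0|\leq\Gamma$. For $i\geq1$ it gives $v_i=y_i$ and
\[
    \ell_i=\beta+\frac{\|\x\|^2-\|\x-\x_i\|^2}{2h^2}\geq\Gamma .
\]
Thus $e^{\ell_1},\ldots,e^{\ell_n}$ are proportional to $K_1,\ldots,K_n$, and the output \eqref{eq:output} equals $(1-\lambda)\NW(\x)+\lambda v_0$, where
\[
    \lambda=\frac{e^{\ell_0}}{\sum_{i=0}^ne^{\ell_i}}\leq\frac{e^{\ell_0-\Gamma}}{n}\leq\frac{e^{-|v_0|}}{n}.
\]
Since $|\NW(\x)|\leq S$, the output differs from $\NW(\x)$ by at most $e^{-|v_0|}(|v_0|+S)/n\leq(1+S)/n$. For the norm bound, the three blocks of the vector in \eqref{eq:prompt} have norms at most $R/h^2$, $\beta$ and $S+\Gamma$.
\end{proof}

\subsection{Universal Approximation}\label{sec:ua}

The manifold enters only through the following standard consequence of compactness. Write $X_r(\x)=\{\z\in X:\|\z-\x\|\leq r\}$.

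\begin{lemma}[Volumes and distances]\label{lem:geometry}
Under Assumptions~\ref{ass:domain}--\ref{ass:samples}, for all $\x,\z\in X$ and $r>0$,
\[
    C_X^{-1}\min(r,1)^{d_X}\leq\mu(X_r(\x))\leq C_Xr^{d_X},
    \qquad |f(\x)-f(\z)|\leq C_X(L+S)\|\x-\z\|^\alpha .
\]
\end{lemma}

\begin{proof}
Cover $X$ by finitely many open coordinate patches, each a bi-Lipschitz image, for the Euclidean distances, of a ball in $\R^{d_X}$ (or a half-ball, if $X$ has boundary). By the Lebesgue number lemma there is $r_0>0$ such that every $X_{r_0}(\x)$ lies in one patch. A bi-Lipschitz map changes volumes and lengths by bounded factors. Hence $\mu(X_r(\x))$ is comparable to $r^{d_X}$ for $r\leq r_0$, and the image of a segment shows that $\rho(\x,\z)\leq C_X\|\x-\z\|$ for $\|\x-\z\|\leq r_0$. At scales above $r_0$, use $\mu(X_{r_0}(\x))\leq\mu(X_r(\x))\leq1$ and $|f(\x)-f(\z)|\leq2S$, and enlarge $C_X$.
\end{proof}

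The next lemma takes the place of Lemmas~1--3 of \citet{HsuLai26}.

\begin{lemma}[Risk of the kernel estimator]\label{lem:risk}
Under Assumptions~\ref{ass:domain}--\ref{ass:samples}, for every $\x\in X$, $n\geq1$ and $0<h\leq1$,
\[
    \big\|\NW(\x)-f(\x)\big\|_{L^2}\leq C_X(L+S)\Big(h^\alpha+\frac{1}{\sqrt{nh^{d_X}}}\Big).
\]
\end{lemma}

\begin{proof}
The error is $\Delta=N/Z$, where $N=\sum_iK_i(y_i-f(\x))$ and $Z=\sum_iK_i$. With $m=\E Z$,
\begin{equation}\label{eq:identity}
    m\Delta=N+(m-Z)\Delta .
\end{equation}
Since $|y_i-f(\x)|\leq2S$, we have $|\Delta|\leq2S$. Each of $Z$ and $N$ is a sum of independent terms, and $K_i^2\leq K_i$, so $\Var Z\leq m$ and $\Var N\leq4S^2m$. Taking $L^2$ norms in \eqref{eq:identity} gives
\begin{equation}\label{eq:ratio}
    \|\Delta\|_{L^2}\leq\frac{|\E N|+\sqrt{\Var N}+2S\sqrt{\Var Z}}{m}\leq\frac{|\E N|}{m}+\frac{4S}{\sqrt m}.
\end{equation}
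Lemma~\ref{lem:geometry} bounds the two means. First, $K_i\geq e^{-1/2}$ when $\x_i\in X_h(\x)$, so $m\geq nh^{d_X}/C_X$. Second, the noise contributes nothing to $\E N$, and summing over the shells $(j-1)h\leq\|\x_i-\x\|<jh$ yields
\[
    |\E N|\leq C_X(L+S)\,n\sum_{j\geq1}e^{-(j-1)^2/2}(jh)^{\alpha+d_X}\leq C_X(L+S)\,nh^{\alpha+d_X}.
\]
Insert both bounds into \eqref{eq:ratio}.
\end{proof}

\begin{theorem}[Universal approximation under a rank condition]\label{thm:deterministic}
Let Assumptions~\ref{ass:domain}--\ref{ass:samples} hold and let $T$ have rank $k$. For every $n\geq1$, the prompt \eqref{eq:prompt} with $h=n^{-1/(2\alpha+d_X)}$ satisfies
\begin{equation}\label{eq:rate}
    \sup_{\x\in X}\ \E_{\x_i,\varepsilon_i}\big(\widetilde G(H_{P^*,\x})-f(\x)\big)^2\leq C_X(1+L+S)^2\,n^{-\frac{2\alpha}{2\alpha+d_X}} .
\end{equation}
\end{theorem}

\begin{proof}
For this bandwidth, $h^\alpha=(nh^{d_X})^{-1/2}=n^{-\alpha/(2\alpha+d_X)}\geq1/n$. Add the error bounds of Lemmas~\ref{lem:prompt} and~\ref{lem:risk} and square.
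\end{proof}

\section{Random Transformers}\label{sec:random}

We now draw the embedding, the attention layer and the decoder at random.

\begin{assumption}[Gaussian weights]\label{ass:weights}
The entries of $U_E,\mathbf{b}_E,W_Q,W_K,W_V,\uD,b_D$ are independent centered Gaussians. Each of these seven blocks has its own fixed positive variance, and $\dhid\geq k$.
\end{assumption}

\begin{lemma}[Rank and size of the random weights]\label{lem:weights}
Under Assumption~\ref{ass:weights}, $T$ has rank $k$ almost surely. Moreover, for constants $c,C>0$ depending only on the variances,
\[
    \Prob\big(\smin(T)<c\,\dhid\big)\leq\frac{16k(k+1)}{\dhid}
    \qquad\text{and}\qquad
    \E\|TM^\top\|_F^2\leq Ck^2\dhid^2 .
\]
\end{lemma}

\begin{proof}
Changing the variances multiplies the rows of $T$ and $M$ by fixed positive numbers, so we may take all variances equal to $1$. Then
\begin{equation}\label{eq:factor}
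    T=B\,\Xi,\qquad
    B=\begin{bmatrix}MW_Q/\sqrt{\dhid}&0\\0&\uD^\top\end{bmatrix},\qquad
    \Xi=\begin{bmatrix}W_K^\top\\W_V^\top\end{bmatrix},
\end{equation}
where $\Xi$ is a standard Gaussian matrix independent of $(B,M)$.

\medskip\noindent\textbf{Rank.}
The function $\det(TT^\top)$ is a polynomial in the weights. It is nonzero when $W_Q=W_K=W_V=I$ and the rows of $M$ together with $\uD^\top$ are orthonormal. Hence it is nonzero almost surely.

\medskip\noindent\textbf{Lower bound.}
Let $F$ be an $r\times q$ matrix with $r\leq\min(k,q)$, and let $Y$ be an independent standard Gaussian $q\times\dhid$ matrix. We claim that
\begin{equation}\label{eq:gram}
    (FY)(FY)^\top\succeq\tfrac12\dhid\,FF^\top
    \qquad\text{with probability at least }1-4k(k+1)/\dhid .
\end{equation}
Condition on $F$ and write $F=F_0Q$, with $F_0$ square and $QQ^\top=I_r$. Then $V=QY$ is standard Gaussian. The entries of $VV^\top/\dhid-I_r$ are centered, with variance $2/\dhid$ on the diagonal and $1/\dhid$ elsewhere, so
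\[
    \E\|VV^\top/\dhid-I_r\|_F^2=r(r+1)/\dhid .
\]
By Markov's inequality, this Frobenius norm is at most $1/2$ with the stated probability. In that case $VV^\top\succeq\frac12\dhid I_r$, and \eqref{eq:gram} follows because $FY=F_0V$.

Apply \eqref{eq:gram} to the four pairs $(F,Y)=(I_{k-1},M)$, $(M,W_Q)$, $(1,\uD^\top)$ and $(B,\Xi)$, and take a union bound. The first three give $BB^\top\succeq\frac14\dhid I_k$, and the fourth then gives $TT^\top\succeq\frac18\dhid^2I_k$.

\medskip\noindent\textbf{Upper bound.}
We average $\|B\,\Xi M^\top\|_F^2$ first over $\Xi$, then over $W_Q$ and $\uD$, and last over $M$. As $\|M\|_F^2$ is chi-squared with $(k-1)\dhid$ degrees of freedom,
\[
    \E\|TM^\top\|_F^2=\E\big[\|B\|_F^2\|M\|_F^2\big]=\E\big[(\|M\|_F^2+\dhid)\|M\|_F^2\big]=(k-1)\dhid(k\dhid+2)\leq k^2\dhid^2 .\qedhere
\]
\end{proof}

We can now prove the main theorem. It contains Theorem~6 of \citet{HsuLai26}, since its two bounds imply \eqref{eq:oldrate} and \eqref{eq:oldnorm}.

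\begin{theorem}[Universal approximation with all weights random]\label{thm:main}
Let Assumptions~\ref{ass:domain}--\ref{ass:weights} hold. For almost every draw of the weights and every $n\geq1$, formula \eqref{eq:prompt} with $h=n^{-1/(2\alpha+d_X)}$ maps the samples to a prompt $P^*$ of length $n$ that does not depend on the query and satisfies \eqref{eq:rate}. In particular, for an independent query $\x\sim\mu$ and conditionally on the weights,
\[
    \E_{\x_i,\varepsilon_i,\x}\big(\widetilde G(H_{P^*,\x})-f(\x)\big)^2\leq C_X(1+L+S)^2\,n^{-\frac{2\alpha}{2\alpha+d_X}} .
\]
For each $\delta\in(0,1)$, with probability at least $1-\delta$ over the weights, the bound
\[
    \max_{1\leq i\leq n}\|\p_i^*\|\leq C'\bigg(\frac{n^{\frac{2}{2\alpha+d_X}}}{\dhid}+1\bigg)
\]
holds simultaneously for all $n$ and all samples in $(X\times[-S,S])^n$. Here $C'$ depends only on $\delta$, $\din$, $R$, $S$ and the variances.
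\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weights}, $T$ has rank $k$ almost surely, so Theorem~\ref{thm:deterministic} gives the error bounds.

The same lemma gives $\E\Gamma\leq C_1k\dhid$, with $C_1$ depending only on $R$ and the variances. If $\dhid\geq32k(k+1)/\delta$, then Markov's inequality and the lemma show that each of the events
\begin{equation}\label{eq:events}
    \Gamma\leq2C_1k\dhid/\delta,\qquad\qquad \smin(T)\geq c\,\dhid
\end{equation}
has probability at least $1-\delta/2$. Only finitely many values of $\dhid$ remain, and for each of them $\smin(T)>0$ almost surely. After decreasing $c$, in terms of $k$, $\delta$ and the variances, the same probability bounds therefore hold for all $\dhid\geq k$. The events \eqref{eq:events} involve only the weights, and on their intersection Lemma~\ref{lem:prompt} gives the token bound.
\end{proof}

\begin{remark}[Size of the logit shift]
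\citet{HsuLai26} bound the logit $\ell_0$ by $\|\p_0\|^2\|W\|$, which is of order $\dhid^{3/2}$. Embedded queries lie in the row space of $M$, however, so only the $k\times(k-1)$ matrix $TM^\top$ matters, and its entries are of order $\dhid$. The term $\sqrt{\dhid}$ in \eqref{eq:oldnorm} thus comes from a shift that is larger than necessary.
\end{remark}

\begin{remark}[Ambient dimension]
The constant in \eqref{eq:rate} depends on $X$ only through $d_X$ and the constant of Lemma~\ref{lem:geometry}, so $\din$ plays no role in it. In the wide regime $\dhid\geq32k(k+1)/\delta$, the proof bounds the tokens by a multiple of $n^{2/(2\alpha+d_X)}/\dhid+k/\delta$, with a factor depending only on $R$, $S$ and the variances. Since $k\leq\sqrt{\dhid}$ there, \eqref{eq:oldnorm} also holds in this regime with a constant free of $\din$.
\end{remark}

\begin{remark}[Fixed embedding and decoding]
The other two approximation theorems of \citet{HsuLai26} concern $M=[\,I_{k-1}\ \ 0\,]$, $\uD=\mathbf{e}_{\dhid}$ and $b_D=0$. Their Theorem~2 follows from Theorem~\ref{thm:deterministic} and Lemma~\ref{lem:prompt}. In their Theorem~4, only $W_Q,W_K,W_V$ are random, and our rank argument is unchanged. For unit variances, two applications of \eqref{eq:gram} give $TT^\top\succeq\frac14\dhid I_k$, while $\E\|TM^\top\|_F^2=k(k-1)$. The proof above then gives \eqref{eq:rate} with tokens of norm $O(n^{2/(2\alpha+d_X)}/\sqrt{\dhid})$.
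\end{remark}

\section{Conclusion}

Universal approximation by prompting a random attention layer follows from a linear system and a few second moments. The system of Hsu and Lai turns attention into a kernel average. Because that average is bounded, the means and variances of its numerator and denominator control its risk. Second moments of Gaussian matrix products then bound the tokens. The argument gives the classical rate $n^{-2\alpha/(2\alpha+d_X)}$ of \citet{Stone82} without logarithmic loss, and shows that the tokens need not grow with the hidden dimension.

\paragraph{Future work}
We have not proved lower bounds on the token norms. It would be interesting to know whether both terms of the token bound in Theorem~\ref{thm:main} are needed by every prompt that attains this rate, and whether a single random head can attain the faster rates available for smoothness $\alpha>1$.

\begin{thebibliography}{99}

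\bibitem[Bae and Polonik(2026)]{Bae26}
E.~Bae and W.~Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

\bibitem[Ching et~al.(2026)]{Ching26}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

\bibitem[Collomb(1977)]{Collomb77}
G.~Collomb. Quelques propri\'et\'es de la m\'ethode du noyau pour l'estimation non param\'etrique de la r\'egression en un point fix\'e. \emph{C. R. Acad. Sci. Paris}, 285:289--292, 1977.

\bibitem[Doukhan and Lang(2009)]{Doukhan09}
P.~Doukhan and G.~Lang. Evaluation for moments of a ratio with application to regression estimation. \emph{Bernoulli}, 15(4):1259--1286, 2009.

\bibitem[Hsu and Lai(2026)]{HsuLai26}
A.~Hsu and R.~Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

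\bibitem[Lester et~al.(2021)]{Lester21}
B.~Lester, R.~Al-Rfou, and N.~Constant. The power of scale for parameter-efficient prompt tuning. In \emph{EMNLP}, 2021.

\bibitem[Nadaraya(1964)]{Nadaraya64}
E.~A. Nadaraya. On estimating regression. \emph{Theory of Probability and Its Applications}, 9(1):141--142, 1964.

\bibitem[Nakada et~al.(2025)]{Nakada25}
R.~Nakada, W.~Ji, T.~Cai, J.~Zou, and L.~Zhang. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.

\bibitem[Petrov et~al.(2024)]{Petrov24}
A.~Petrov, P.~H.~S. Torr, and A.~Bibi. Prompting a pretrained transformer can be a universal approximator. In \emph{ICML}, 2024. arXiv:2402.14753.

\bibitem[Seo and Kim(2026)]{SeoKim26}
J.~Seo and J.~Kim. Nonparametric in-context learning under growing geometric complexity: Minimax optimality and local geometry-adaptivity of transformers. arXiv:2609.31458, 2026.

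\bibitem[Shen et~al.(2026)]{Shen26}
Z.~Shen, A.~Hsu, R.~Lai, and W.~Liao. Understanding in-context learning on structured manifolds: Bridging attention to kernel methods. In \emph{ICLR}, 2026. arXiv:2506.10959.

\bibitem[Stone(1982)]{Stone82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10(4):1040--1053, 1982.

\bibitem[Tsai et~al.(2019)]{Tsai19}
Y.-H.~H. Tsai, S.~Bai, M.~Yamada, L.-P. Morency, and R.~Salakhutdinov. Transformer dissection: An unified understanding for transformer's attention via the lens of kernel. In \emph{EMNLP-IJCNLP}, 2019.

\bibitem[Vaswani et~al.(2017)]{Vaswani17}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Wang et~al.(2023)]{Wang23}
Y.~Wang, J.~Chauhan, W.~Wang, and C.-J. Hsieh. Universality and limitations of prompt tuning. In \emph{NeurIPS}, 2023. arXiv:2305.18787.

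\bibitem[Watson(1964)]{Watson64}
G.~S. Watson. Smooth regression analysis. \emph{Sankhy\=a, Series A}, 26(4):359--372, 1964.

\end{thebibliography}

\end{document}
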